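# Hiding a Persistent Attribute: The Long-Run Cost of Latent-variable Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-variable private information retrieval (LV-PIR) lets a user fetch one of $K$ messages from a single database while perfectly hiding an attribute $S$ that is correlated with her choice. It has been studied for one request. The attributes it protects, however, persist over many requests.

We determine the optimal long-run download cost when requests are i.i.d. given $S$, messages are renewed in every round, and each request is served on arrival, with zero error, by a user who does not observe $S$. If $S$ takes $T$ values, then $n$ requests cost $n\kappa+O(1)$ messages, where $\kappa$ is the least expected number of distinct values in a coupling of the $T$ request distributions. For a uniformly random characteristic matrix with $T$ fixed and $K\to\infty$, the cost per request falls from the single-request optimum $T$ to $1+\frac12+\dots+\frac1T$. For an arbitrary alphabet of $S$ we give a single-letter formula. It has one relative-entropy constraint for each point of the complex Zariski closure of the request distributions, and points that are not probability vectors can determine its value. Knowing future requests does not lower the long-run cost.

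## 1 Introduction

Every morning, Bob reads one of two news channels. He picks the first with probability $0.6$ if he leans blue, and $0.4$ if he leans red. To hide his leaning perfectly on a single morning, his device must download both channels. But his leaning will be the same tomorrow, and the device sees his reading history. Can it use that history to download less, although it never learns his leaning with certainty and may leak nothing at all?

Hiding the requested index from one database requires downloading everything [1]. Samy, Attia, Tandon and Lazos [2] proposed to hide only a latent variable $S$. They gave schemes that partition the messages, and showed that their partition search saves nothing when the characteristic matrix $\mathbf H$ has full column rank. They later characterized the single-request optimum [3]. The linear programming structure of perfect privacy is developed in [4].

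The closest multi-round model is ON-OFF privacy [5], from which we take the assumption of fresh messages in each round. There the secret consists of requests that the user knows. The optimum is described by a linear program and bounded below by a sum of maxima. The related coupling problem is studied in [6]. Online PIR with side information [7] hides the indices themselves. In our problem the user only has noisy evidence about the secret, and earlier queries affect how that evidence can be used.

We prove three results for conditionally i.i.d. requests.

- For finite alphabets, the user pays only a bounded total overhead over a user who is told $S$ (Theorem 1). Bob's long-run cost is $1.2$ channels per day.
- For a uniformly random $\mathbf H$ and large $K$, the partition search of [2] costs $K$, the best single-request scheme costs $T$, and the best repeated scheme costs about $\ln T$ per request (Theorem 2).
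- For arbitrary alphabets, we find the exact long-run cost (Theorem 3). It can be strictly higher than that of a user who is told $S$. In one example with four messages, these costs are $2.7086\ldots$ and $2$.

Theorem 3 uses several earlier ideas. Exactly similar tests have been studied through ideals of functions [8] and, for multinomials, through polynomials [9]. Lemma 2 uses a spectral radius argument in the spirit of extension theorems for metrized line bundles [10–12]. Lemma 3 is the backward argument of conformal prediction [13], and our renewal step is a form of Nummelin splitting [14].

## 2 Problem Formulation

Let $\Delta$ be the set of distributions on $[K]=\{1,\dots,K\}$, and let $\mathcal P=\{P_s\}_{s\in\mathcal S}\subseteq\Delta$ be a public, nonempty family. Given $S=s$, the requests $\theta_1,\theta_2,\dots$ are i.i.d. with law $P_s$. In the setting of [2], $\theta$ is uniform, $h_{sk}=\Pr(S=s\mid\theta=k)$, and $P_s(k)=h_{sk}/\sum_jh_{sj}$.

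In round $i$, the database (DB) holds $K$ new messages $W_{i,1},\dots,W_{i,K}$. All messages are uniform $L$-bit strings, independent of each other and of the user's variables. The user sends a query $Q_i$ from a countable alphabet, computed from $\theta_1,\dots,\theta_i$ and private randomness. The answer is a function of the queries and messages so far, and its length is determined by the queries. An $n$-round scheme must meet two constraints.

- **Correctness Constraint:** In each round $i$, the user recovers $W_{i,\theta_i}$ with probability one.
- **Latent-variable Privacy Constraint:** The law of $(Q_1,\dots,Q_n)$ given $S=s$ is the same for all $s$.

Let $D_n$ be the infimum of the expected total download, divided by $L$. Let $D_n^{\rm batch}\le D_n$ be the same quantity when all queries may depend on all $n$ requests and decoding takes place at the end. Our schemes work for every $L$. Each of their queries names a set of messages to download, sometimes with a label.

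The *type* of a word $x\in[K]^n$ is its empirical distribution. For $z\in\mathbb C^K$, write $z^x=\prod_iz_{x_i}$, $|z|=(|z_k|)_k$ and $\|z\|=\sum_k|z_k|$. For $t\in\Delta$ and any nonnegative vector $y$, put $\mathrm{KL}(t\|y)=\sum_kt_k\ln(t_k/y_k)$. For convex $C\subseteq\Delta$, the convex set $C_\gamma$ consists of the distributions within total variation distance $\gamma$ of $C$.

We use Hoeffding's bound [15]. The type of $r$ draws, with or without replacement, is more than $\gamma$ from the population's distribution with probability at most $2^Ke^{-2\gamma^2r}$.

## 3 Main Results

We begin with a single request, following [3, 4]. A query sent with probability $v_k$ when $\theta=k$ is private exactly when $\sum_kP_s(k)v_k$ does not depend on $s$. If $|\mathcal S|=T$, such vectors $v\ge0$ form a cone cut out by $T-1$ equations, so each extreme ray has at most $T$ nonzero entries. Write the all-ones vector as a sum of extreme vectors $v^{(j)}$, and send $(j,\operatorname{supp}v^{(j)})$ with probability $v^{(j)}_\theta$. This *baseline scheme* never downloads more than $T$ messages.

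**Example 1.** For Bob, $P_1=(0.6,0.4)$ and $P_2=(0.4,0.6)$. Privacy of a single request forces $v_1=v_2$, so $D_1=2$. A device that knew $S$ could send $\{1\}$, $\{2\}$ and $\{1,2\}$ with probabilities $0.4$, $0.4$ and $0.2$ under both hypotheses, at cost $1.2$. Replacing $S$ by an estimate in this rule breaks privacy, because the estimate is sometimes wrong.

### 3.1 Necessary Conditions for Latent Variable Privacy

Let $\mu$ be a distribution on nonempty sets $M\subseteq[K]$, with cost $c(\mu)=\sum_M\mu(M)|M|$. Its *core* $C(\mu)$ is the polytope of laws of a random index $\theta$ that can be coupled with $M\sim\mu$ so that $\theta\in M$. For $t\in C(\mu)$, fix such a coupling and let $w_t(M|k)$ be the conditional law of $M$, taken to be zero when $t_k=0$. Thus
$$\sum_kt_k\,w_t(M|k)=\mu(M).$$
By the max-flow min-cut theorem, a vector $y\ge0$ dominates some $t\in C(\mu)$ if and only if
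$$\sum_{k\in E}y_k\ \ge\ \mu\{M:M\subseteq E\}\qquad\text{for all }E\subseteq[K].\tag{1}$$

Let $V\subseteq\mathbb C^K$ be the common zero set of all polynomials that vanish on $\mathcal P$. Every $z\in V$ has $\sum_kz_k=1$, and hence $\|z\|\ge1$. Call $\mu$ *admissible* if
$$\text{for every }z\in V\text{ there is }t\in C(\mu)\text{ with }\mathrm{KL}\big(t\,\big\|\,|z|\big)\le0.\tag{2}$$
Define
$$D^*=\inf\{c(\mu):\mu\text{ is admissible}\}.$$

When $z$ is a probability vector, (2) says that $z\in C(\mu)$. For any $z\in V$, it implies that every set used by $\mu$ meets the support of $z$.

**Lemma 1.** *For every $n$, $D_n^{\rm batch}\ge nD^*$.*

*Proof.* Let $\pi(q)$ be the probability of a query sequence $q$, which is the same for all $s$, and consider only $q$ with $\pi(q)>0$. Let $M_i(q)$ be the set of $k$ for which the answers to $q$ determine $W_{i,k}$. These answers contain at least $L\sum_i|M_i(q)|$ bits. Let $\mu$ be the law of $M_I(Q)$, with $I$ uniform on $[n]$. The normalized download is then at least $nc(\mu)$, and it remains to verify (2).

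Let $\Gamma(q|x)$ be the probability of $q$ given requests $x$, set to zero if $x$ is impossible under every $s$. By correctness, $\Gamma(q|x)>0$ implies $x_i\in M_i(q)$ for all $i$. By privacy, the identity $\sum_x\Gamma(q|x)z^x=\pi(q)$ holds on $\mathcal P$, and therefore on $V$.

Fix $z\in V$. Then $Z(q):=\sum_x\Gamma(q|x)|z|^x\ge\pi(q)$. Draw $(Q,X)$ from the distribution
$$\nu(q,x)=\pi(q)\,\Gamma(q|x)\,|z|^x/Z(q).$$
Here $Q$ has law $\pi$ and $X_i\in M_i(Q)$, so the law $t$ of $X_I$ lies in $C(\mu)$. Also, $\nu(X=x)\le|z|^x$. By subadditivity and concavity of entropy,
$$0\le H(X)+\mathbb E\ln|z|^X\le nH(t)+n\sum_kt_k\ln|z_k|=-n\,\mathrm{KL}(t\|\,|z|).\qquad\blacksquare$$

### 3.2 A Scheme for Finite Latent Alphabets

Let $P_1,\dots,P_T$ be distinct; values of $S$ with the same law can be merged. Define
$$\kappa=\min\ \mathbb E\,|\{X_1,\dots,X_T\}|,\qquad B_{ss'}=\sum_k\sqrt{P_s(k)P_{s'}(k)},$$
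where the minimum is over all couplings with $X_s\sim P_s$. Note that $B_{ss'}<1$ for $s\ne s'$.

Equivalently, $\kappa$ is the least cost of a $\mu$ whose core contains every $P_s$. In one direction, take $M=\{X_1,\dots,X_T\}$. In the other, draw each $X_s\in M$ from its conditional law given $M$. Thus $\kappa$ is the cost for a user who knows the secret, as in the linear program of [5].

**Theorem 1.** *If $|\mathcal S|=T$, there is a scheme that never downloads more than $T$ messages in a round and whose expected download in round $i$ is at most $\kappa+2T\sum_{s<s'}B_{ss'}^{\,i-1}$. Moreover,*
$$n\kappa\ \le\ D_n^{\rm batch}\ \le\ D_n\ \le\ n\kappa+2T\sum_{s<s'}\frac1{1-B_{ss'}}.$$

*Proof.* The lower bound follows from Lemma 1, since an admissible core contains every $P_s$. For the scheme, let $\mu$ be the law of $\{X_1,\dots,X_T\}$ in an optimal coupling, and write $w_s=w_{P_s}$.

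Suppose the first $i-1$ queries are private, and fix a value $q$ of them with positive probability. Let $\hat S$ be a maximum likelihood estimate of $S$ from $\theta_1,\dots,\theta_{i-1}$. Put
$$G_{ss'}=\Pr(\hat S=s'\mid S=s,q),\qquad \epsilon(q)=\sum_s(1-G_{ss}).$$
For each set $M$, define the matrix
$$\Lambda^M_{ss'}=G_{ss'}\sum_kP_s(k)\,w_{s'}(M|k).$$
Let $a_M$ be its smallest diagonal entry and $o_M$ the sum of its off-diagonal entries. Then $a_M\ge\mu(M)(1-\epsilon(q))$ and $\sum_Mo_M\le\epsilon(q)$.

If $a_M>o_M$, the continuous map
$$\lambda\mapsto\Big(\big(a_M-\textstyle\sum_{s'\ne s}\Lambda^M_{ss'}\lambda_{s'}\big)\big/\Lambda^M_{ss}\Big)_s$$
sends $[0,1]^T$ into itself. It has a fixed point $\lambda^M$, and every entry of $\Lambda^M\lambda^M$ equals $a_M$. If $a_M\le o_M$, set $\lambda^M=0$.

The user sends $M$ with probability $\lambda^M_{\hat S}\,w_{\hat S}(M|\theta_i)$. Given $q$ and $S=s$, this happens with probability $(\Lambda^M\lambda^M)_s$. That number is independent of $s$, is at most $\mu(M)$, and is at least $a_M-o_M$.

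The remaining event therefore has probability at most $2\epsilon(q)$, again independent of $s$. On this event, the user sends a distinct label and applies the baseline scheme to the $T$ laws of $\theta_i$ conditioned on $s$, on $q$ and on the event. The first $i$ queries are now private, and round $i$ costs at most $\kappa+2T\epsilon(q)$.

Finally, $q$ has the same law under every $s$, so
$$\mathbb E\,\epsilon(q)=\sum_s\Pr(\hat S\ne s\mid S=s)\le\sum_{s<s'}\ \sum_{x\in[K]^{i-1}}\min(P_s^x,P_{s'}^x)\le\sum_{s<s'}B_{ss'}^{\,i-1}.$$
Summing over $i$ completes the proof. ∎

The next theorem measures the gain for a typical characteristic matrix.

**Theorem 2.** *Fix $T\ge2$. Let $\mathbf H$ consist of the first $K$ terms of an i.i.d. sequence of columns, each uniform on the simplex of distributions on $[T]$. Almost surely, the partition search of [2] costs $K$ and $D_1=T$ for every $K\ge T$, whereas*
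$$\lim_{K\to\infty}\ \lim_{n\to\infty}\frac{D_n}{n}=1+\frac12+\dots+\frac1T.$$

*Proof.* The partition search needs sets of columns whose average equals the average of all columns. For a proper subset, this has probability zero.

A private single query satisfies $\mathbf Hv=\pi\mathbf H\mathbf 1$ with $\pi>0$, where $v$ is supported on its decodable set $M$. So $\mathbf H\mathbf 1$ lies in the span of the columns in $M$. Suppose $|M|<T$, and condition on all columns except one outside $M$. That column is then confined to a proper affine subspace of the simplex, which has probability zero. With the baseline scheme, this gives $D_1=T$.

The $P_s$ are almost surely distinct, so by Theorem 1 it remains to find the limit of $\kappa$. For nonempty $J\subseteq[T]$, let
$$g_J(k)=\Big(\min_{s\in J}P_s(k)-\max_{s\notin J}P_s(k)\Big)^+,\qquad g_J=\sum_kg_J(k),$$
where an empty maximum is zero. As in the layer decompositions of [5, 6],
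$$\sum_{J\ni s}g_J(k)=P_s(k),\qquad\sum_Jg_J(k)=\max_sP_s(k).$$

A column is distributed as $T$ independent unit exponentials $E_s$ divided by their sum. The sum has mean $T$ and is independent of the column. Each row sum of $\mathbf H$ is $(1+o(1))K/T$. Hence, for $|J|=j$, the strong law of large numbers gives
$$g_J\to\mathbb E\Big(\min_{s\in J}E_s-\max_{s\notin J}E_s\Big)^+=\int_0^\infty e^{-jx}(1-e^{-x})^{T-j}dx=\frac{(j-1)!\,(T-j)!}{T!}=:\pi_J.$$
This is the probability that $J$ is the set of elements of a cycle in a uniform permutation of $[T]$. So $\sum_J\pi_J$ is the mean number of cycles, $\sum_{j\le T}1/j$. The lower bound follows from $\kappa\ge\sum_k\max_sP_s(k)=\sum_Jg_J$.

For the upper bound, let $\alpha=\min(1,\min_Jg_J/\pi_J)$, which tends to $1$. With probability $\alpha$, draw a uniform permutation. For each of its cycles $J$, draw one index $k$ with probability $g_J(k)/g_J$, and set $X_s=k$ for all $s\in J$. This assigns mass at most $P_s(k)$ to $X_s=k$, so the remaining probability $1-\alpha$ can be used to complete the marginals. Thus $\kappa\le\sum_J\pi_J+(1-\alpha)T$. ∎

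### 3.3 A General Scheme for Arbitrary Latent Alphabets

An attribute may be a real-valued score or a mixture of interests. Privacy then imposes infinitely many equations, and the correction in Theorem 1 is unavailable. Nevertheless, Lemma 1 is tight.

**Theorem 3.** *For every nonempty family $\mathcal P\subseteq\Delta$,*
$$\lim_{n\to\infty}\frac{D_n}{n}=\lim_{n\to\infty}\frac{D_n^{\rm batch}}n=D^*.$$

We first construct a test that accepts only words whose type is near the core, with an acceptance probability that does not depend on $s$.

**Lemma 2.** *Let $\mu$ be admissible, $C=C(\mu)$ and $0<\gamma<1$. There is an $m$ such that, for every large multiple $n$ of $m$, some $\psi_n:[K]^n\to[0,1]$ depends only on the type, vanishes on types outside $C_{\gamma}$, and satisfies*
$$\mathbb E_s\psi_n=\beta_n:=1-2^{-n/m}\qquad\text{for all }s.$$

*Proof.* Since $\gamma$ is arbitrary, it suffices to obtain support in $C_{3\gamma}$. Choose $\zeta>0$ with $(2\zeta)^\gamma\le1/8$. Take a large $r$, and put $m=r+\lceil\gamma r\rceil$. Call a segment $u\in[K]^m$ *good* if its first $r$ letters have type in $C_\gamma$, and *bad* otherwise. A word of $N$ segments, at most $\gamma N$ of them bad, has type in $C_{3\gamma}$. As functions on $V$, define
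$$F=\sum_{u\text{ good}}z^u,\qquad R=\sum_{u\text{ bad}}z^u=1-F.$$

*Step 1: for large $r$,*
$$|R(z)|\le\zeta\sum_{u\text{ good}}|z^u|\qquad\text{for all }z\in V.\tag{3}$$
Let $g(z)$ be the sum of $z^x$ over the words $x\in[K]^r$ with type in $C_\gamma$. Then $R=1-g$ on $V$, and the sum in (3) equals $g(|z|)\|z\|^{m-r}$.

Fix $z\in V$ and take $t$ from (2). Round the counts $rt_k$ down, except at a coordinate maximizing $|z_k|$, which receives the remainder. The resulting type is within $K/r$ of $t$. Each word $x$ of that type has
$$|z|^x\ge\prod_k|z_k|^{rt_k}\ge e^{-rH(t)},$$
and there are $e^{rH(t)-o(r)}$ such words. So $g(|z|)\ge e^{-o(r)}$, uniformly in $z$.

If $\|z\|\ge e^{\gamma^2/4}$, then $|R|\le1+g(|z|)\le e^{o(r)}g(|z|)$, while $\|z\|^{m-r}\ge e^{\gamma^3r/4}$. This gives (3).

Otherwise, $p=|z|/\|z\|$ satisfies $\mathrm{KL}(t\|p)<\gamma^2/4$. By Pinsker's inequality, $p\in C_{\gamma/2}$. Since $R$ is the sum of $z^x$ over the words omitted from $g$, Hoeffding's bound gives
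$$|R|\le\|z\|^r\,2^Ke^{-\gamma^2r/2}\le2^Ke^{-\gamma^2r/4}.$$
This again gives (3). Fix such an $r$ from now on.

*Step 2: large powers of $R$ can be written with few bad segments.* Let $\mathcal A_j$ be the space of functions on $V$ of the form $\sum_x\chi(x)z^x$, with $\chi$ complex and $x$ ranging over words of $j$ segments of which at most $\gamma j$ are bad. Let $\|\cdot\|_j$ be the least value of $\max_x|\chi(x)|$ over such representations. Concatenation of words shows that $\|ff'\|_{i+j}\le\|f\|_i\|f'\|_j$. Thus the $\ell^1$ direct sum of the $\mathcal A_j$, $j\ge0$, is a commutative unital Banach algebra $\mathcal A$.

Write $y(z)=(z^u)_{u\text{ good}}$. For $d\ge1$, let $Y_d$ be the closure of
$$\{(\lambda y(z),\ \lambda^dR(z)^d):\lambda\in\mathbb C,\ z\in V\}.$$
This set is constructible by Chevalley's theorem, so its Euclidean and Zariski closures agree. By (3), every $(y,\omega)\in Y_d$ satisfies
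$$|\omega|\le(\zeta\|y\|)^d.\tag{4}$$

In particular, the cone $Y_1$ meets $\{y=0\}$ only at the origin. By the Nullstellensatz, some power $\omega^e$ lies in the sum of the homogeneous ideal of $Y_1$ and the ideal generated by the $y_u$. Hence, on $Y_1$, it equals a form of degree $e$ whose degree in $\omega$ is less than $e$. By iteration, $R^j$ is a linear combination of words of $j$ segments with fewer than $e$ bad ones. Therefore $R^j\in\mathcal A_j$ for all $j\ge d:=\lceil e/\gamma\rceil$.

*Step 3: these powers have small norm.* Let $\Phi$ be a character of $\mathcal A$. Regard each good $z^u$ as an element of $\mathcal A_1$, and $R^d$ as an element of $\mathcal A_d$. Every combination of the good $z^u$ with unimodular coefficients has norm at most one. Hence $\sum_{u\text{ good}}|\Phi(z^u)|\le1$.

Give the variables $y_u$ weight $1$ and $\omega$ weight $d$. If a polynomial vanishes on $Y_d$, so does each of its weighted homogeneous parts. It therefore vanishes in $\mathcal A$ when evaluated at $((z^u)_u,R^d)$. Applying $\Phi$ shows that $((\Phi(z^u))_u,\Phi(R^d))\in Y_d$, and (4) gives $|\Phi(R^d)|\le\zeta^d$.

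The spectral radius of $R^d$ is thus at most $\zeta^d$. Write $j=dk+j'$ with $d\le j'<2d$. Gelfand's formula yields
$$\|R^j\|_j\le(2\zeta)^j\qquad\text{for all large }j.$$

*Step 4: the test.* On $V$ we have $1=\sum_j\binom NjR^jF^{N-j}$. The terms with $j\le\gamma N$ add up to $\sum_{x\in\mathcal E}z^x$, where $\mathcal E$ is the set of words of $N$ segments with at most $\gamma N$ bad ones. Since $\|F\|_1\le1$, for large $N$ the other terms add up to an element of $\mathcal A_N$ of norm at most $2^N(2\zeta)^{\gamma N}\le4^{-N}$. Therefore
$$1=\sum_{x\in\mathcal E}(1+\chi(x))z^x\quad\text{on }V,\qquad|\chi(x)|\le4^{-N}.$$
Take $(1-2^{-N})(1+\operatorname{Re}\chi)$ on $\mathcal E$ and zero elsewhere, and average this function over all permutations of the $mN$ letters. The result is the required $\psi_{mN}$. ∎

The test needs a whole word, while each request must be served on arrival. We now describe a sequential rule that is exactly private but occasionally incorrect. We will then remove its errors without losing privacy.

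Fix an admissible $\mu_0$ and $0<\varepsilon<1$, and let $C=C(\mu_0)$. Let $\mu$ choose $[K]$ with probability $\varepsilon$ and otherwise follow $\mu_0$. By (1), $C_{3\gamma}\subseteq C(\mu)$ whenever $3\gamma$ is at most $\varepsilon$ times the least positive mass of $\mu_0$. Fix such a $\gamma$, and apply Lemma 2 to $\mu_0$.

A *block* has $b$ rounds, where $b$ is a large multiple of $m$. Its first $a=\lceil\sqrt b\rceil$ rounds download everything. Number the other rounds $j=1,\dots,\ell$, where $\ell=b-a$, and let $\tau_j$ be the type of the block's first $a+j$ requests.

In round $j$, the *ideal rule* draws $M_j$ from $w_{\tau_j}(\cdot|\theta)$, where $\theta$ is the current request, provided $\tau_j\in C(\mu)$. Otherwise the round is *unsafe*, and the rule draws $M_j\sim\mu$. Let $Z$ be the first unsafe round, with $Z=\infty$ if there is none.

**Lemma 3.** *Given $\tau_\ell$, the sets $M_1,\dots,M_\ell$ are i.i.d. with law $\mu$. Moreover, suppose the block's requests are the first $b$ letters of a uniformly ordered word with type in $C_{2\gamma}$. Then $\Pr(Z\le\ell)\le\eta:=b\,2^Ke^{-2\gamma^2a}$.*

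*Proof.* Condition on $\tau_j$ and on all requests and sets after round $j$. These depend on the first $a+j$ requests only through $\tau_j$, so those requests are uniformly ordered. The current request therefore has law $\tau_j$, and $M_j$ has law $\mu$. Backward induction proves the first claim. The second follows from Hoeffding's bound and $C_{3\gamma}\subseteq C(\mu)$. ∎

*Proof of Theorem 3.* By Lemma 1, only achievability remains. Call a quantity *negligible* if it decays faster than every power of $b$. Both $\eta$ and $1-\beta$ are negligible, where $\beta=\beta_b$. Put $\delta=b^{-3}$.

*Estimating the failure probability.* For a sequence $q$ of $j$ sets, let $\mu(q)$ be the product of their probabilities. We consider only $q$ with $\mu(q)>0$. For $x\in[K]^b$, define under the ideal rule
$$f(q,x)=\frac{\Pr(Z\le j,\ (M_1,\dots,M_j)=q\mid\text{requests }x)}{\mu(q)},\qquad f_s(q)=\mathbb E_sf(q,\cdot).$$
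For a word $\xi$ of length $b+b^2$, let $\hat f(q,\xi)$ be the average, over all orderings of $\xi$, of
$$f(q,\text{first }b\text{ letters})\ \psi_{b^2}(\text{last }b^2\text{ letters})/\beta_{b^2}.$$
Then $\hat f\ge0$, and $\mathbb E_s\hat f(q,\cdot)=f_s(q)$ by Lemma 2.

The estimator vanishes unless the type of $\xi$ lies in $C_{2\gamma}$. Lemma 3 therefore gives $\sum_{|q|=j}\mu(q)\hat f(q,\xi)\le2\eta$ for every $\xi$. Put $\rho(q)=\max_\xi\hat f(q,\xi)$, and let $\bar\rho(q)$ be the sum of $\rho$ over all nonempty prefixes of $q$, including $q$. There are only polynomially many types, so $\sum_{|q|=\ell}\mu(q)\bar\rho(q)$ is negligible.

Call $q$ *allowed* if $\bar\rho(q)\le\delta$. Prefixes of allowed sequences are allowed. By Markov's inequality, the sequences of length $\ell$ that are not allowed have negligible $\mu$-mass.

*One block.* The user keeps a *reservoir* of $2b^2$ earlier requests. For now, assume that given $S=s$ they are i.i.d. with law $P_s$ and independent of the block.

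In each of the last $\ell$ rounds, she either sends a set or *stops*. A stop is announced by the same symbol whatever its cause, and the user then downloads everything. She always stops rather than send a set that would make the block's sequence not allowed. At the start of the block, she privately chooses one of two modes.

- **Ordinary mode, with probability $1/(1+\delta)$.** She follows the ideal rule and stops at the first unsafe round. She also stops independently in each round with probability $1-\beta$. By Lemma 3, an allowed $q$ of length $j$ is sent with probability
$$\beta^j\mu(q)\,(1-f_s(q)).\tag{5}$$

- **Repair mode, with probability $\delta/(1+\delta)$.** She takes $b+b^2$ reservoir entries as $\xi$, and draws $U$ uniformly from $[0,\delta]$. In each round she forms the type $\tau$ of the current request $\theta$ together with $b-1$ unused reservoir entries. With probability $\psi_b(\tau)$ she draws a candidate from $w_\tau(\cdot|\theta)$, and otherwise she stops. If the candidate extends the sequence to $q$, she sends it when
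$$U\le\sigma(q):=\delta-\bar\rho(q)+\hat f(q,\xi),$$
and stops otherwise.

In repair mode, $\theta$ has law $\tau$ given $\tau$. So a round produces candidate $M$ with probability $\beta\mu(M)$, independently of the other rounds and of $\xi$. Since $0\le\hat f\le\rho$, the function $\sigma$ is nonincreasing along prefixes and lies in $[0,\delta]$ on allowed sequences. Thus an allowed $q$ of length $j$ is sent with probability
$$\beta^j\mu(q)\,\big(\delta-\bar\rho(q)+f_s(q)\big)/\delta.\tag{6}$$

When (5) and (6) are mixed, the terms $f_s(q)$ cancel:
$$\Pr{}_s(\text{the first }j\text{ sets sent are }q)=\beta^j\mu(q)\Big(1-\frac{\bar\rho(q)}{1+\delta}\Big).\tag{7}$$
In both modes, every set sent contains the current request.

*Reusing the reservoir.* For $|q|=\ell$, define under the ideal rule
$$\varphi(q,\tau)=\Pr(Z>\ell\mid(M_1,\dots,M_\ell)=q,\ \tau_\ell=\tau).$$
Let $\varphi(q)$ be its minimum over types $\tau\in C_\gamma$. By Lemma 3, $\sum_q\mu(q)(1-\varphi(q))\le(b+1)^K\eta$.

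If ordinary mode sends all $\ell$ sets, the user attaches the label *renew* to her last query with probability
$$\varphi(q)\,\psi_b(\tau_\ell)/\varphi(q,\tau_\ell)\le1.$$
Repair mode never renews. By Lemmas 2 and 3, for allowed $q$,
$$\Pr{}_s(q\text{ is sent and renewed})=\frac{\beta^{\ell+1}\mu(q)\varphi(q)}{1+\delta}.\tag{8}$$
Summing over $q$ shows that a block is renewed with probability at least $1-2\delta$ when $b$ is large.

The probability of every public outcome of a block is obtained from (7) and (8) by addition and subtraction. It is therefore independent of $s$. Moreover, the event in (8) depends only on the block's own requests and coins, so it is independent of the reservoir given $S$.

*The full scheme.* An *epoch* begins with $2b^2$ full downloads, whose requests form the reservoir. It continues with $b^2$ blocks. Once a block stops or fails to renew, everything is downloaded for the rest of the epoch.

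Conditioned on the transcripts of earlier renewed blocks, the reservoir is still i.i.d. with law $P_s$. The probability of an epoch's transcript is therefore a product of block probabilities, and the epoch is private.

The right side of (7) is at most $\mu(q)$, so the set sent in any one round contributes at most $c(\mu)$ to the expected download. Some block fails to renew with probability at most $2b^2\delta=2/b$. The expected download in an epoch is thus at most
$$2Kb^2+b^2\big(aK+b\,c(\mu)\big)+Kb^3\cdot\frac2b.$$
An epoch has more than $b^3$ rounds. Repeating independent epochs gives
$$\limsup_n D_n/n\le c(\mu_0)+\varepsilon K+O(K/\sqrt b).$$
Let $b\to\infty$, then $\varepsilon\to0$, and take the infimum over admissible $\mu_0$. ∎

### 3.4 Evaluating the Download Cost

Full column rank of $\mathbf H$ means that the linear span of $\mathcal P$ contains every vertex $e_k$ of $\Delta$. For repeated requests, the Zariski closure takes the place of the linear span.

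**Corollary 1.** *$D^*=K$ if and only if $V$ contains every vertex of $\Delta$.*

*Proof.* If $e_k\in V$, then (2) forces every set used by $\mu$ to contain $k$. This proves one direction.

Suppose $e_k\notin V$, and let $r(z)=\sum_{j\ne k}|z_j|$. On $V$ we have $|z_k-1|\le r(z)$. Since $V$ is closed, $r\ge r_0$ on $V$ for some $r_0>0$. Also $\|z\|\le1+2r(z)$. So $t=|z|/\|z\|$ has $t_k\le1-\varepsilon$, where $\varepsilon=r_0/(1+2r_0)$, and $\mathrm{KL}(t\|\,|z|)\le0$. By (1), it is admissible to omit message $k$ with probability $\varepsilon$ and download everything otherwise. ∎

**Remark 1 (continuous attributes).** Let $P_s(k)\propto e^{a_ks}$, where $s$ ranges over an interval and $a_2-a_1,\dots,a_K-a_1$ are linearly independent over $\mathbb Q$. No nonzero homogeneous polynomial vanishes on $\mathcal P$, because its monomials give distinct exponentials in $s$. A related effect for unbiased tests appears in [9]. Hence $V$ is the whole hyperplane $\sum_kz_k=1$, and $D_n=nK$ for all $n$, however short the interval is. Yet every finite subset of a short interval has $\kappa$ close to $1$.

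Non-real points also matter. Let $K=3$, and let $\mathcal P$ be a small circle around the uniform distribution. Then $V$ is a complex conic whose real points are all nearly uniform. Each coordinate vanishes somewhere on this conic, so no singleton can be used and $D^*\ge2$.

The last example shows that the relative entropy in (2) can set the exact cost.

**Example 2.** Let $K=4$, and consider the three distributions
$$(\tfrac12,0,\tfrac12,0),\qquad(0,\tfrac12,\tfrac12,0),\qquad(0,0,\tfrac{11}{12},\tfrac1{12}).$$
Their coordinatewise maxima add up to $2$, and a coupling that makes all three indices equal to $3$ with probability $\frac12$ attains this bound. So $\kappa=2$.

Now let $\mathcal P$ consist of all mixtures of the three. Cores are convex, so a user who is told $S$ still pays $2$. We show that
$$D_1=3,\qquad D^*=3-\varepsilon_*=2.7086\ldots,$$
where $\varepsilon_*=0.2913\ldots$ is the unique root in $(0,1)$ of the convex function
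$$\phi(u)=(1-u)\ln\frac{1-u}{1.1}+u\ln\frac{u}{0.1}.$$

Here $V$ is the complex plane given by $\sum_kz_k=1$ and $z_3=\frac12+5z_4$. Besides the three distributions, it contains $z^*=(1.1,0,0,-0.1)$ and $(0,1.1,0,-0.1)$. The only set of size at most two that meets all five supports is $\{3,4\}$.

A private single query needs $v\ge0$ with $\sum_kv_kz_k$ a positive constant on $V$. Support $\{3,4\}$ would force $v_4=-5v_3$, which is impossible. The baseline scheme for the three distributions also protects their mixtures, so $D_1=3$.

For the lower bound on $D^*$, apply (2) at $z^*$. It gives $t=(1-u,0,0,u)$ with $u\ge\mu(\{3,4\})$ and $\phi(u)\le0$. Hence $\mu(\{3,4\})\le\varepsilon_*$ and $c(\mu)\ge3-\varepsilon_*$.

For the upper bound, let $\mu(\{3,4\})=\varepsilon_*$ and $\mu(\{1,2,3\})=1-\varepsilon_*$. For $z\in V$, put $p=|z_3|$, $x=|z_1|+|z_2|$ and $y=|z_3|+|z_4|$. The equations of $V$ give
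$$x\ge1.1-1.2p,\qquad y\ge0.1+0.8p.$$
In particular, $x+p\ge\frac{11}{12}>1-\varepsilon_*$. If $y\ge\varepsilon_*$, then (1) supplies $t\in C(\mu)$ with $t\le|z|$, and (2) holds.

Otherwise, $p<p_0:=(\varepsilon_*-0.1)/0.8$. Let $t$ place mass $1-\varepsilon_*$ on $\{1,2\}$ and mass $\varepsilon_*$ on $\{3,4\}$, proportionally to $|z|$ within each pair. Then $t\in C(\mu)$ and
$$\mathrm{KL}(t\|\,|z|)\le(1-\varepsilon_*)\ln\frac{1-\varepsilon_*}{1.1-1.2p}+\varepsilon_*\ln\frac{\varepsilon_*}{0.1+0.8p}.$$
The right side is convex in $p$ and vanishes at $p=0$. It is negative at $p_0$, because $1.1-1.2p_0=1.25-1.5\varepsilon_*>1-\varepsilon_*$. So $\mu$ is admissible. The cost is determined by $z^*$, which has a negative coordinate and describes no user.

## 4 Discussion

We determined the long-run cost of single-database LV-PIR for conditionally i.i.d. requests and fresh messages. For finite alphabets, the request history replaces knowledge of the attribute at a bounded total cost. For general alphabets, perfect privacy extends to the whole Zariski closure, and (2) accounts exactly for the resulting cost.

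The scheme of Theorem 1 is explicit, although we do not bound its running time. The scheme of Theorem 3 relies on a spectral radius limit, and we have no rate of convergence for it. Finding that rate is open. So are the extensions to requests that remain correlated given $S$, and to attributes that change over time.

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *Proc. IEEE FOCS*, 1995.

[2] I. Samy, M. A. Attia, R. Tandon and L. Lazos, "Latent-variable private information retrieval," arXiv:2001.05998, 2020.

[3] I. Samy, M. A. Attia, R. Tandon and L. Lazos, "On the capacity of latent variable private information retrieval," *Proc. IEEE ISIT*, 2021.

[4] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[5] F. Ye, C. Naim and S. El Rouayheb, "ON-OFF privacy against correlation over time," arXiv:2104.05135, 2021.

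[6] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[7] F. Kazemi, E. Karimi, A. Heidarzadeh and A. Sprintson, "Single-server single-message online private information retrieval with side information," arXiv:1901.07748, 2019.

[8] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*, American Mathematical Society, 1968.

[9] A. McCormack, "On the existence of unbiased hypothesis tests: an algebraic approach," arXiv:2506.08259, 2025.

[10] S. Zhang, "Positive line bundles on arithmetic varieties," *J. Amer. Math. Soc.*, 1995.

[11] J.-B. Bost, "Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems," in *Geometric Aspects of Dwork Theory*, de Gruyter, 2004.

[12] Y. Fang, "Non-Archimedean metric extension for semipositive line bundles," preprint, 2019.

[13] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*, Springer, 2005.

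[14] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
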